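# Local Convergence of the Sequential Linear-Quadratic Method for Differential Games: An Additivity Criterion for Analytic Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Sequential Quadratic-Quadratic Method (SQQM) for zero-sum differential games uses the second derivatives of the dynamics. The older Sequential Linear-Quadratic Method (SLQM) omits them and uses a step size. We ask for which dynamics this omission costs only speed, whatever the payoff. We consider smooth, possibly time-dependent data without cross products between the two controls, and Nash solutions at which the subproblems of both methods are uniformly convex-concave.

If the trajectory depends additively on the two controls, the SLQM with small steps is locally convergent, with a rate bound independent of the coupling between the players. For real analytic dynamics we prove the converse. Every nonadditive system admits a quadratic payoff for which no rule for choosing steps in (0,1] gives local convergence, although the SQQM converges quadratically. For analytic dynamics we also determine the union, over all payoffs, of the spectra governing the SLQM. It is always one of five explicit sets. The converse can fail for dynamics of class $C^\infty$.

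**Keywords:** differential games, saddle points, iterative linear-quadratic methods, Volterra kernels.

## 1 Introduction

Mukai et al. [9] proposed the SLQM for computing a local Nash (saddle point) solution of a nonlinear zero-sum differential game. One linearizes the dynamics, expands the payoff to second order, solves the resulting linear-quadratic game, and moves a short step towards its solution. The SQQM adds to the subproblem the second-order terms of the dynamics, weighted by the adjoint function. Tanikawa, Mukai and Xu [10] proved that the SQQM converges locally and quadratically, and reported that it is much faster than the SLQM in experiments. Di and Lamperski [4] proved quadratic convergence of related second-order methods in discrete time.

The cheaper subproblem remains in wide use. Fridovich-Keil et al. [5] extended it to general-sum games and observed that a small fixed step usually gives convergence. For a single player the local theory is well understood. The method is a generalized Gauss-Newton method, and its exact rate is given by two matrix inequalities [1, 8]. When the true and the approximate Hessian are positive definite, a small step always converges. One may expect the same of zero-sum games, where even simultaneous gradient play with small steps converges locally to a nondegenerate strict Nash solution (see, e.g., [7]).

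The purpose of this paper is to determine the dynamics for which this expectation is correct. We have not found this question in the literature. Under Assumption 1 below, and for Nash solutions that are regular in the sense of Definition 2.2, the answer for analytic dynamics is the identity
$$x[u^B,u^R]=X^B[u^B]+X^R[u^R],$$
where $x[u^B,u^R]$ is the trajectory produced by the Blue and Red controls. It holds when each player steers a separate vehicle, and it fails for a simple attrition model.

We prove sufficiency in Theorem 4.1, which extends the one-player rate bound of [1, 8] to these games. We classify the possible spectra in Theorem 4.2 and deduce necessity in Theorem 4.3. Corollary 4.5 shows that fixed momentum or extragradient schemes do not remove the linear instability.

The upper bounds on the spectrum use the numerical range argument of Williams [11]. In the additive case the SLQM keeps the off-diagonal blocks of the Hessian exact, as a constraint preconditioner does [2, 6]. The main work is in the opposite direction, where the dynamics is prescribed and only the payoff may be chosen. There we use the Volterra kernels of the system [3].

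Section 2 formulates the problem. Section 3 constructs payoffs with prescribed eigenvalues, and Section 4 proves the main results.

## 2 Problem formulation and the SLQM

Let $U$ be the space of continuous functions $u=(u^B,u^R):[0,T]\to\mathbf R^{m_B}\times\mathbf R^{m_R}$ with the supremum norm, where $m_B,m_R\ge1$. A prime denotes transposition and $\langle\cdot,\cdot\rangle$ the $L^2$ inner product. We consider the system
$$\dot x=f(t,x,u),\qquad x(0)=x_0\in\mathbf R^n, \tag{1}$$
and the payoff
$$J(u)=\int_0^T g(t,x,u)\,dt+g_f(x(T)),$$
which Blue minimizes and Red maximizes. Appending the time as a state variable gives the autonomous form of [10] and does not alter the iterations.

**Assumption 1** The functions $f,g,g_f$ are of class $C^\infty$, and $f_{u^Bu^R}\equiv0$, $g_{u^Bu^R}\equiv0$. Each player's control ranges over a nonempty open convex set of continuous functions, and for all such controls (1) has a solution $x[u]$ on $[0,T]$.

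The condition on cross products is taken from [10]. Assumption 1 is in force throughout. We call the system *analytic* if $f$ is real analytic in $(t,x,u)$.

Let $H=g+\lambda'f$, and let $\lambda[u]$ solve $\dot\lambda=-H_x'$, $\lambda(T)=(g_f)_x'$ along $(x[u],u)$. Then $\nabla J(u)=H_u'$. If $\Phi$ is the transition matrix of $f_x$ along this trajectory, the derivative $S=Dx[u]$ is
$$(Sv)(t)=\int_0^t\Psi(t,s)v(s)\,ds,\qquad \Psi(t,s)=\Phi(t,s)f_u(s).$$
With $\partial^2$ denoting the second derivative in $(x,u)$, we put
$$\Gamma_u(v,w)=\partial^2f\,[(Sv,v),(Sw,w)].$$
The second variation $y=D^2x[u](v,w)$ solves
$$\dot y=f_xy+\Gamma_u(v,w),\qquad y(0)=0. \tag{2}$$
We define symmetric operators $G_u$ and $E_u$ on $L^2$ by
$$\langle v,G_uw\rangle=\int_0^T\partial^2g\,[(Sv,v),(Sw,w)]\,dt+(Sv)(T)'(g_f)_{xx}(Sw)(T),$$
$$\langle v,E_uw\rangle=\int_0^T\lambda[u]'\,\Gamma_u(v,w)\,dt. \tag{3}$$
Integrating $\frac{d}{dt}(\lambda'y)$ gives $D^2J(u)=G_u+E_u$.

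Each of these operators is the sum of a multiplication by a continuous matrix $D(t)$ and an integral operator $K$ whose kernel is continuous on each of the triangles $s\le r$ and $s\ge r$. They depend smoothly on $u$, as operators on $U$ and on $L^2$.

**Lemma 2.1** *An operator $D+K$ of this form, with complex entries allowed, is invertible on $U$ if and only if it is invertible on $L^2$.*

Proof: Suppose $D(t_0)a=0$ with $a\neq0$. Multiply $a$ by bumps shrinking to $t_0$, normalized in either norm. Their $L^1$ norms tend to zero, so they are approximate null vectors, and the operator is invertible on neither space. If every $D(t)$ is invertible, then $D+K$ is Fredholm of index zero on both spaces, since $K$ is compact. The null spaces agree because $K$ maps $L^2$ into $U$. ∎

Let $\Theta=\mathrm{diag}(I,-I)$ with respect to the two players. A real symmetric operator $M$ is of *saddle type* if its blocks $M_{BB}$ and $-M_{RR}$ are coercive on $L^2$. Then $\Theta M$ has a coercive symmetric part, so $M$ is invertible.

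**Definition 2.2** A control $u^*$ is a *regular Nash solution* if $\nabla J(u^*)=0$ and both $G$ and $G+E$ are of saddle type, where $G=G_{u^*}$ and $E=E_{u^*}$.

Such a control is a strict local Nash solution. For $u$ near $u^*$, the SLQM subproblem
$$\min_{v^B}\max_{v^R}\ \Big\{\langle\nabla J(u),v\rangle+\tfrac12\langle v,G_uv\rangle\Big\}$$
has a unique saddle point. So does the SQQM subproblem, which has $G_u+E_u$ in place of $G_u$.

The SLQM with steps $\alpha_j>0$ is
$$u_{j+1}=u_j+\alpha_j\delta u_j,\qquad \delta u_j=-G_{u_j}^{-1}\nabla J(u_j).$$
By Lemma 2.1 and Taylor's formula, the error $e_j=u_j-u^*$ satisfies, in $U$,
$$e_{j+1}=(I-\alpha_jA)e_j+O(\alpha_j\|e_j\|^2),\qquad A=G^{-1}(G+E). \tag{4}$$
The spectrum of $A$ is the same on $U$ and on $L^2$. For the SQQM, (4) holds with $A=I$ and $\alpha_j=1$, which gives the quadratic convergence proved in [10].

We call an iteration *locally convergent* at $u^*$ if, for every $\rho>0$, all sequences starting close enough to $u^*$ stay within distance $\rho$ of $u^*$ and converge to it.

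**Remark 2.3 (Feedback updates)** One may instead simulate in closed loop, as in [5]:
$$u_{j+1}=u_j+\alpha_j\delta u_j+F_j(t)\big(x[u_{j+1}]-x[u_j]-\alpha_jS\delta u_j\big).$$
For continuous, uniformly bounded gains $F_j$, the Gronwall-Bellman inequality shows that the last term is $O(\alpha_j^2\|\delta u_j\|^2)$; compare [1]. Thus (4) remains true for bounded steps, and so do Theorems 4.1 and 4.3.

A direction $v$ is *Blue* if $v^R=0$ and *Red* if $v^B=0$. We say that the system has property

- **(B)** if $\Gamma_u(v,w)\ne0$ for some $u$ and some Blue $v,w$;
- **(R)** if $\Gamma_u(v,w)\ne0$ for some $u$ and some Red $v,w$;
- **(BR)** if $\Gamma_u(v,w)\ne0$ for some $u$, some Blue $v$ and some Red $w$.

By (2), $\Gamma_u(v,w)=0$ if and only if $D^2x[u](v,w)=0$. Hence (BR) fails exactly when $x[u^B,u^R]=X^B[u^B]+X^R[u^R]$ for some maps $X^B,X^R$. We then call the system *additive*.

**Example 2.4** Let $T=1$, $x_0=0$ and
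$$\dot x_1=u^B,\qquad\dot x_2=u^R,\qquad\dot x_3=x_1u^R+x_2u^B,$$
$$g=\tfrac12\big((u^B)^2-(u^R)^2\big),\qquad g_f=4x_3-2x_1x_2.$$
Since $x_3=x_1x_2$, the payoff is globally strongly convex-concave. Its unique Nash solution $u^*=0$ is regular. The coupling term is $2x_1(1)x_2(1)$ in $J$, but it has the opposite sign in the quadratic part of the subproblem.

For $p=x_1(1)+ix_2(1)$, integrating the equation $G\,\delta u=-\nabla J$ over time gives $(1+2i)\delta p=-(1-2i)p$. Therefore
$$|p_{j+1}|^2=\big(1+\tfrac65\alpha_j+\alpha_j^2\big)|p_j|^2 .$$
If $p_0\ne0$, no sequence of positive steps gives convergence to $u^*$.

## 3 Preliminaries for the convergence results

At a regular Nash solution, choose $0<\nu_-\le1\le\nu_+$ such that
$$\nu_-G_{BB}\le(G+E)_{BB}\le\nu_+G_{BB},\qquad \nu_-(-G_{RR})\le-(G+E)_{RR}\le\nu_+(-G_{RR}). \tag{5}$$
These constants depend only on the two one-player problems in which the opponent's control is frozen.

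**Lemma 3.1** *Every point $\mu$ of the spectrum of $A$ has the form*
$$\mu=\frac{p_1+iq_1}{p_0+iq_0},\qquad p_0>0,\quad \frac{p_1}{p_0}\in[\nu_-,\nu_+],\quad q_0,q_1\in\mathbf R.$$
*In particular $\mu\notin(-\infty,0]$. Moreover:*

*(a) If $E_{BR}=0$, then $\mu$ lies on the circle having the segment from $1$ to $p_1/p_0$ as a diameter.*

*(b) If $E_{BB}=E_{RR}=0$ and $\mu$ is real, then $\mu=1$.*

*(c) If $E_{BR}=0$ and one of $E_{BB},E_{RR}$ vanishes, then $\mu$ is real.*

Proof: The operator $\Theta(G+E-\mu G)$ is not invertible, so $0$ lies in the closure of its numerical range. Choose complex unit vectors $y_j$ along which its quadratic form tends to zero. Along a subsequence,
$$\langle\Theta Gy_j,y_j\rangle\to p_0+iq_0,\qquad\langle\Theta(G+E)y_j,y_j\rangle\to p_1+iq_1.$$
The real parts come from the diagonal blocks and the imaginary parts from the off-diagonal blocks. Together with (5), this gives the representation. A real $\mu$ equals $p_1/p_0>0$, which also proves (b).

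In case (a) we have $q_1=q_0$, and so
$$\mu=1+\Big(\frac{p_1}{p_0}-1\Big)\frac{p_0}{p_0+iq_0}.$$
The last factor lies on the circle with diameter $[0,1]$.

For (c), let $E_{RR}=0$, say. For $\mu\ne1$ we have
$$G+E-\mu G=(1-\mu)(G+zE),\qquad \mu=1-1/z. \tag{6}$$
The Schur complement of $G_{RR}$ in $G+zE$ is $C+zE_{BB}$, where $C=G_{BB}-G_{BR}G_{RR}^{-1}G_{RB}$ is coercive. It is invertible for nonreal $z$, since $C^{-1/2}E_{BB}C^{-1/2}$ is self-adjoint. ∎

We now turn to the construction of payoffs. In the rest of this section the system is analytic. Fix a polynomial control $u^*$ and a vector $c\in\mathbf R^n$. Let $x^*=x[u^*]$, evaluate all derivatives of $f$ along $(x^*,u^*)$, and put
$$\ell(t)=(\ell^B(t),\ell^R(t))=\Psi(T,t)'c .$$

A *design* is a triple $(W,k,\lambda)$ of smooth functions of $t$. Here $W=\mathrm{diag}(W_B,W_R)$ is symmetric positive semidefinite, $k$ is scalar, and $\lambda$ is $\mathbf R^n$-valued with $\lambda(T)=0$. If $W$ is positive definite, the design defines the quadratic payoff
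$$\begin{aligned}
g={}&-(\dot\lambda+f_x'\lambda)'(x-x^*)-\lambda'f_u(u-u^*)\\
&-\tfrac12\dot k\,\big(c'\Phi(T,t)(x-x^*)\big)^2+\tfrac12(u-u^*)'\Theta W^{-2}(u-u^*),\\
g_f={}&\tfrac12k(T)\big(c'(x-x^*(T))\big)^2 .
\end{aligned} \tag{7}$$
Substitution shows that $\lambda[u^*]=\lambda$ and $\nabla J(u^*)=0$. Since $c'\Phi(T,t)(Sv)(t)=\int_0^t\ell'v\,ds$, we have $G=\Theta W^{-2}+K_k$, where $K_k$ has the kernel
$$k(\max\{s,r\})\,\ell(s)\ell(r)'.$$
Writing $E_\lambda$ for the operator (3) with adjoint function $\lambda$, we obtain
$$W(G+zE)W=M(z):=\Theta+W(K_k+zE_\lambda)W. \tag{8}$$
The right-hand side makes sense for every design.

We call $z_0\in\mathbf C\setminus[0,1]$ *attainable* if the following holds for every $\delta>0$. There is a payoff (7) for which $u^*$ is a regular Nash solution, $\mu_0=1-1/z_0$ and $\bar\mu_0$ are isolated, algebraically simple eigenvalues of $A$, and the rest of the spectrum lies in $|\mu-1|<\delta$. By conjugation it suffices to treat $\mathrm{Im}\,z_0\ge0$.

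To prove attainability we approximate $M(z)$ by one of three matrix pencils. Write $\zeta=\theta+i\kappa$. Put $\sigma=1$ if $\theta<0$ and $\sigma=-1$ if $\theta>1$, so that $\sigma(z-\theta)=|\theta|+\sigma z$. The pencils are
$$N_\zeta(z)=\begin{bmatrix}1&(z-\theta)/\kappa\\(z-\theta)/\kappa&-1\end{bmatrix}\qquad(\kappa>0), \tag{9}$$
$$N_\zeta(z)=\begin{bmatrix}\sigma(z-\theta)&\kappa\\\kappa&-\sigma(z-\theta)\end{bmatrix}\qquad(\kappa>0,\ \theta\notin[0,1]), \tag{10}$$
$$N_\zeta(z)=\sigma(z-\theta)\qquad(\kappa=0,\ \theta\notin[0,1]). \tag{11}$$
Up to a nonzero factor, continuous in $\zeta$, the determinant is $(z-\zeta)(z-\bar\zeta)$ in (9) and (10), and $z-\zeta$ in (11).

Given a Blue unit vector $\hat v$ and a Red unit vector $\hat w$ in $L^2$, let $\Pi$ be the orthogonal projection onto their span. For (11) we use $\hat v$ alone. We write $N_\zeta(z)\oplus\Theta$ for the operator acting as $N_\zeta(z)$ on this span and as $\Theta$ on its orthogonal complement. It is of saddle type for $z=0$ and $z=1$.

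**Proposition 3.2** *Fix one of the three pencils. Let $\Delta$ be a closed disc centered at $z_0$ in its parameter range, or a closed interval in case (11). Suppose that for every small $\varepsilon>0$ there are*

- *designs depending continuously on $\zeta\in\Delta$, and*
- *unit vectors as above and an invertible real symmetric operator $Y_\varepsilon$ commuting with $\Theta$, all independent of $\zeta$,*

*such that*
$$\sup_{\zeta\in\Delta}\|Y_\varepsilon M(z)Y_\varepsilon-N_\zeta(z)\oplus\Theta\|_{L^2\to L^2}\to0\quad(\varepsilon\to0),\qquad z=0,1. \tag{12}$$
*Then $z_0$ is attainable.*

Proof: Replace $W$ by $W+\eta I$, with $\eta=\eta(\varepsilon)>0$ so small that (12) persists. The designs now define payoffs. Put $\widetilde M=Y_\varepsilon MY_\varepsilon$. For small $\varepsilon$, the operators $\widetilde M(0)$ and $\widetilde M(1)$ are of saddle type for all $\zeta\in\Delta$. By (8) so are $G$ and $G+E$. Hence $u^*$ is regular.

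Since the pencils are affine in $z$, (12) also holds at $z_0$. The compression of $\widetilde M(z_0)$ to $\ker\Pi$ is therefore invertible, and its Schur complement is $N_\zeta(z_0)+o(1)$. The determinant of this complement is a nonzero multiple of
$$z_0-\zeta+r_\varepsilon(\zeta),$$
where $r_\varepsilon$ is continuous, tends to zero uniformly, and is real in case (11). For small $\varepsilon$ the map $\zeta\mapsto z_0+r_\varepsilon(\zeta)$ sends $\Delta$ into itself. Brouwer's theorem gives a fixed point $\zeta_\varepsilon$, and $\zeta_\varepsilon\to z_0$. For the corresponding payoff $G+z_0E$ is singular, so $\mu_0$ is an eigenvalue by (6).

For this payoff $A$ is similar to $\widetilde M(0)^{-1}\widetilde M(1)$, which differs by $o(1)$ in norm from
$$N_{z_0}(0)^{-1}N_{z_0}(1)\oplus I .$$
Up to unitary equivalence, the last operator does not depend on $\varepsilon$. Its spectrum consists of $1$ and the simple eigenvalues $\mu_0,\bar\mu_0$. Upper semicontinuity of the spectrum and stability of the ranks of Riesz projections give the remaining assertions on $L^2$. They hold on $U$ as well, because the spectra agree and the Riesz projections on $U$ are restrictions of those on $L^2$. ∎

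We next choose $u^*$ and $c$.

**Lemma 3.3** *A polynomial control $u^*$ and a vector $c$ can be chosen as follows.*

*(a) Under (BR): $\Gamma_{u^*}$ is nonzero on a Blue-Red pair, $\ell^B\not\equiv0$ and $\ell^R\not\equiv0$.*

*(b) Under (B): $\Gamma_{u^*}$ is nonzero on a Blue pair and $\ell^B\not\equiv0$.*

*(c) For an additive system with (B) and (R): the conclusion of (b) holds for both players at once.*

Proof: Let $D^2x[u](v,w)\ne0$. The map $\tau\mapsto Dx[u+\tau w]v$ has a nonzero derivative at $0$. So after an arbitrarily small change of $u$ we also have $Dx[u]v\ne0$, and after a second change $Dx[u]w\neq0$. These three conditions are open, and hence hold at a polynomial control.

If $Sv\ne0$ for a Blue $v$, then $f_{u^B}\not\equiv0$, and $\ell^B\not\equiv0$ for all $c$ outside a proper subspace. The same is true for Red. This proves (a) and (b). In (c), the conditions for Blue involve only $u^B$ and those for Red only $u^R$, so they can be met separately. ∎

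Along $(x^*,u^*)$ we introduce the $\mathbf R^n$-valued bilinear forms
$$\gamma_0(t)[a,b]=f_{uu}(t)[a,b],\qquad\gamma_1(t,s)[a,b]=f_{xu}(t)[\Psi(t,s)a,b],$$
$$\gamma_2(t,s,r)[a,b]=f_{xx}(t)[\Psi(t,s)a,\Psi(t,r)b].$$
These forms and $\ell$ are analytic in their time variables. We have
$$\begin{aligned}
\Gamma_{u^*}(v,w)(t)={}&\gamma_0(t)[v(t),w(t)]+\int_0^t\big(\gamma_1(t,s)[v(s),w(t)]+\gamma_1(t,s)[w(s),v(t)]\big)ds\\
&+\int_0^t\!\!\int_0^t\gamma_2(t,s,r)[v(s),w(r)]\,ds\,dr .
\end{aligned} \tag{13}$$
Thus $E_\lambda$ is multiplication by $\lambda'\gamma_0$ plus a symmetric integral operator, whose kernel for $s<r$ is
$$h_\lambda(s,r)[a,b]=\lambda(r)'\gamma_1(r,s)[a,b]+\int_r^T\lambda(t)'\gamma_2(t,s,r)[a,b]\,dt. \tag{14}$$

In the next construction, Blue's control is cheap only near one instant and Red's control matters only near a later one.

**Proposition 3.4** *Under (BR), every nonreal number is attainable.*

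Proof: Take $u^*,c$ from Lemma 3.3(a). By Assumption 1, $\gamma_0$ vanishes on Blue-Red pairs. Exchanging the players and replacing $J$ by $-J$ does not change $A$. So by (13) we may assume that $\gamma_1[a,b]\not\equiv0$ or $\gamma_2[a,b]\not\equiv0$ for a Blue unit vector $a$ and a Red unit vector $b$. After perturbing $a$ and $b$, we also have $a'\ell\not\equiv0$ and $b'\ell\not\equiv0$.

By analyticity there are times $0<s<r<t<T$ such that $a'\ell(s)\neq0$, $b'\ell(r)\ne0$, and one of $\gamma_1(r,s)[a,b]$, $\gamma_2(t,s,r)[a,b]$ is nonzero. The functional $\lambda\mapsto h_\lambda(s,r)[a,b]$ is a point mass at $r$ plus a density on $(r,T)$, and these are not both zero. Hence there is a smooth $\lambda_0$, compactly supported in $(s,T)$, with
$$h_{\lambda_0}(s,r)[a,b]=1. \tag{15}$$
We can also arrange that
$$h_{\lambda_0}(s,s)[a,a]=\int_s^T\lambda_0(\tau)'\gamma_2(\tau,s,s)[a,a]\,d\tau=0. \tag{16}$$
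Indeed, this is automatic if $\gamma_2(\cdot,s,s)[a,a]\equiv0$. Otherwise this analytic function is not identically zero on $(s,r)$. We then obtain (16) by changing $\lambda_0$ on a compact subset of $(s,r)$, which does not affect (15).

Choose a smooth $k_0$ that vanishes near $s$ and satisfies $k_0(r)\,(a'\ell(s))(b'\ell(r))=1$. Let $\varphi_\varepsilon,\psi_\varepsilon\geq0$ be rescalings of a fixed smooth bump, with unit $L^2$ norm, supported within $\varepsilon^5$ of $s$ and within $\varepsilon^2$ of $r$, respectively. We use the design
$$W=\varepsilon^{-2}\varphi_\varepsilon\,aa'+\varepsilon^2\psi_\varepsilon\,bb',\qquad k=-\frac\theta\kappa k_0,\qquad\lambda=\frac1\kappa\lambda_0,$$
and put $\hat v=\varphi_\varepsilon a$, $\hat w=\psi_\varepsilon b$. We estimate the blocks of $W(K_k+zE_\lambda)W$, uniformly for $\zeta$ in a compact subset of the upper half plane.

*Blue-Blue block.* Both $k$ and $\lambda$ vanish near $s$, so only $h_\lambda$ contributes. The function $h_\lambda[a,a]$ is smooth near $(s,s)$ and vanishes at that point by (16). The Hilbert-Schmidt norm of the block is therefore $O(\varepsilon^{-4}\varepsilon^5)=O(\varepsilon)$.

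*Red-Red block.* Since $\sup\varepsilon^2\psi_\varepsilon=O(\varepsilon)$, its norm is $O(\varepsilon^2)$.

*Blue-Red block.* By (15) and the choice of $k_0$, its kernel at $(s_1,r_1)$ is
$$\varphi_\varepsilon(s_1)\psi_\varepsilon(r_1)\Big(\frac{z-\theta}\kappa+O(\varepsilon^2)\Big)ab'.$$

Thus (12) holds for the pencil (9) with $Y_\varepsilon=I$, and Proposition 3.2 applies. ∎

For the other two pencils we need to know that a player's own nonlinearity can be detected on every time interval.

**Lemma 3.5** *Let $u^*,c$ be as in Lemma 3.3(b), and let $\mathcal I$ be an open interval with closure in $(0,T)$. There are a smooth positive semidefinite matrix $V_B(t)$ and a smooth function $\lambda_B$, both vanishing outside $\mathcal I$, such that the Blue direction $\hat v=V_B\ell^B$ satisfies*
$$\langle\hat v,\hat v\rangle=1,\qquad\langle V_B\hat v,E_{\lambda_B}V_B\hat v\rangle=1 .$$

Proof: Let $\varphi$ be smooth, positive on $\mathcal I$ and zero elsewhere. The Blue directions $\varphi^2P\ell^B$, with $P(t)$ smooth, symmetric and positive definite, form a convex cone $\mathcal C$. Its span is obtained by allowing all smooth symmetric $P$. The span thus contains every smooth Blue direction with compact support in $\mathcal I$ away from the finitely many zeros of $\ell^B$. So it is dense in $L^2(\mathcal I;\mathbf R^{m_B})$.

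Suppose that $\langle v,E_\lambda v\rangle=0$ for all $v\in\mathcal C$ and all smooth $\lambda$ compactly supported in $\mathcal I$. By polarization and density, $\Gamma_{u^*}(v,w)$ then vanishes on $\mathcal I$ for all continuous Blue $v,w$ supported in $\mathcal I$.

We insert three kinds of test functions in (13), with all times in $\mathcal I$ and all vectors Blue. Bumps of height one shrinking to $t$ give $\gamma_0(t)=0$. Bumps of integral one shrinking to $s,r<t$ give $\gamma_2(t,s,r)=0$. Finally, a bump $v$ of integral one shrinking to $s<t$, with $w(t)$ arbitrary, gives $\gamma_1(t,s)=0$. By analyticity all three forms vanish identically on Blue pairs, contrary to the choice of $u^*$.

Hence $\langle v,E_\lambda v\rangle\ne0$ for some $v=\varphi^2P\ell^B$ and some such $\lambda$. Take for $V_B$ a suitable positive multiple of $\varphi P^{1/2}$, and for $\lambda_B$ a suitable multiple of $\lambda$. ∎

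**Proposition 3.6** *(a) For an additive system with (B) and (R), every nonreal $z_0$ with $\mathrm{Re}\,z_0\notin[0,1]$ is attainable.*

*(b) Under (B) or (R), every real $z_0\notin[0,1]$ is attainable.*

Proof: (a) Take $u^*,c$ from Lemma 3.3(c). Apply Lemma 3.5 to Blue on an interval $\mathcal I_B$ and to Red on a later interval $\mathcal I_R$, with disjoint closures. This gives $V_B,\lambda_B,\hat v$ and $V_R,\lambda_R,\hat w$. We use the design
$$W=\mathrm{diag}(\varepsilon\kappa V_B,V_R),\qquad\lambda=\varepsilon\sigma\Big(\frac{\lambda_B}{(\varepsilon\kappa)^2}-\lambda_R\Big),\qquad k=(1-\varepsilon|\theta|)\Big(\chi-\frac{1-\chi}{(\varepsilon\kappa)^2}\Big),$$
where $\chi$ is smooth, equal to $0$ on $\mathcal I_B$ and to $1$ on $\mathcal I_R$.

A direction supported in the closure of $\mathcal I_R$ vanishes on $\mathcal I_B$, and so does its image under $S$. Hence $\lambda_B$ does not contribute to the Red-Red block. Writing $\hat v\otimes\hat w$ for the operator $y\mapsto\langle\hat w,y\rangle\hat v$, we obtain from (8)
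$$\begin{aligned}
M_{BB}&=I-(1-\varepsilon|\theta|)\,\hat v\otimes\hat v+\varepsilon\sigma z\,V_BE_{\lambda_B}V_B+O(\varepsilon^3),\\
M_{RR}&=-I+(1-\varepsilon|\theta|)\,\hat w\otimes\hat w-\varepsilon\sigma z\,V_RE_{\lambda_R}V_R,\\
M_{BR}&=\varepsilon\kappa(1-\varepsilon|\theta|)\,\hat v\otimes\hat w .
\end{aligned}$$
The last line uses additivity. With the pencil (10), and uniformly for $\zeta$ in a small disc about $z_0$, it follows that
$$M(z)=\Theta(I-\Pi)+O(\varepsilon),\qquad\Pi M(z)\Pi=\varepsilon N_\zeta(z)+O(\varepsilon^2). \tag{17}$$
So (12) holds for $Y_\varepsilon=I-\Pi+\varepsilon^{-1/2}\Pi$, with error $O(\varepsilon^{1/2})$.

(b) By symmetry we may assume (B). Take $V_B,\lambda_B,\hat v$ from Lemma 3.5 and use
$$W=\mathrm{diag}(V_B,0),\qquad\lambda=\varepsilon\sigma\lambda_B,\qquad k\equiv-(1-\varepsilon|\theta|).$$
Then $M_{BB}$ is as above, $M_{RR}=-I$ and $M_{BR}=0$. Thus (17) holds for the pencil (11), and we conclude in the same way. ∎

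## 4 Local convergence of the SLQM

We begin with the positive result, which does not need analyticity.

**Theorem 4.1 (Linear convergence)** *Let the system be additive, let $u^*$ be a regular Nash solution, and let $\nu_\pm$ satisfy (5). For every constant step $\alpha\in(0,2/\nu_+)$ the SLQM is locally convergent at $u^*$, and*
$$\limsup_{j\to\infty}\|u_j-u^*\|^{1/j}\le q:=\max\{|1-\alpha\nu_-|,\ |1-\alpha\nu_+|\}<1 .$$
*In particular, $\alpha=2/(\nu_-+\nu_+)$ gives $q=(\nu_+-\nu_-)/(\nu_++\nu_-)$, however large the coupling $G_{BR}$ is.*

Proof: Additivity gives $E_{BR}=0$. By Lemma 3.1(a), the spectrum of $A$ lies in the closed disc with diameter $[\nu_-,\nu_+]$. So the spectral radius of $I-\alpha A$ is at most $q$. For each $\tilde q\in(q,1)$ there is an equivalent norm on $U$ in which $\|I-\alpha A\|<\tilde q$. By (4), $\|e_{j+1}\|\le\tilde q\|e_j\|$ in this norm whenever $e_j$ is small. This proves local convergence. The rate follows by applying the estimate to the tail of the sequence and letting $\tilde q$ decrease to $q$. ∎

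For a given system (1), let $\Sigma$ be the union of the spectra of $A$ over all payoffs satisfying Assumption 1 and all their regular Nash solutions.

**Theorem 4.2 (Classification of the spectra)** *For an analytic system, $\Sigma$ is given by the following table. Every point of $\Sigma$ is an eigenvalue for a quadratic payoff of the form (7).*

| System | Properties among (B), (R) | $\Sigma$ |
|---|---|---|
| additive | neither | $\{1\}$ |
| additive | exactly one | $(0,\infty)$ |
| additive | both | $\{\lvert\mu-\tfrac12\rvert<\tfrac12\}\cup\{1\}\cup\{\mathrm{Re}\,\mu>1\}$ |
| nonadditive | neither | $\{1\}\cup(\mathbf C\setminus\mathbf R)$ |
| nonadditive | at least one | $\mathbf C\setminus(-\infty,0]$ |

Proof: If (B), (R) or (BR) fails, the corresponding block of $E$ vanishes for every payoff. In the first row $E=0$ and $A=I$. In the remaining rows, $\Sigma$ is contained in the stated set by Lemma 3.1, using (c) for the second row, (a) for the third and (b) for the fourth.

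Conversely, the design $(I,0,0)$ gives $A=I$, so $1\in\Sigma$. The map $z\mapsto1-1/z$ sends

- $\mathbf R\setminus[0,1]$ onto $(0,\infty)\setminus\{1\}$,
- $\{\mathrm{Re}\,z>1\}$ onto $\{|\mu-\frac12|<\frac12\}$,
- $\{\mathrm{Re}\,z<0\}$ onto $\{\mathrm{Re}\,\mu>1\}$,
- $\mathbf C\setminus\mathbf R$ onto itself.

Propositions 3.4 and 3.6 now give all the reverse inclusions. ∎

All five cases occur. The first three are given by $\dot x=u^B+u^R$, $\dot x=(u^B)^2+u^R$ and $\dot x=(u^B)^2+(u^R)^2$, and the fourth by Example 2.4.

For the fifth, take the attrition model
$$\dot x_1=u^B-x_1x_2,\qquad\dot x_2=u^R-x_1x_2,$$
with positive controls and positive initial state. For the constant directions $v=(1,0)$ and $w=(0,1)$, each component of $\Gamma_u(v,w)$ is $-t^2+O(t^3)$, and each component of $\Gamma_u(v,v)$ is $x_2(0)t^3+O(t^4)$. So (BR) and (B) hold.

We now pass from the spectrum to the nonlinear iteration. The steps below may depend on the iterates in any way, so line searches over $(0,1]$ are included.

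**Theorem 4.3 (Failure for all step size rules)** *Let the system be analytic and nonadditive. There are a payoff (7) with regular Nash solution $u^*$, a bounded projection $P$ of rank two on $U$, and constants $C,\rho>0$ with the following property. Every SLQM sequence with steps $\alpha_j\in(0,1]$ that stays within distance $\rho$ of $u^*$ and converges to $u^*$ satisfies*
$$\|P(u_j-u^*)\|\le C\|u_j-u^*\|^2\qquad\text{for all }j\ge0. \tag{18}$$
*In particular, no rule for choosing steps in $(0,1]$ makes the SLQM locally convergent at $u^*$.*

Proof: Apply Proposition 3.4 with $\mu_0=-1+i$ and $\delta=1/4$. Let $P$ be the real Riesz projection belonging to $\mu_0,\bar\mu_0$. On its range choose a Euclidean norm in which $A$ acts as multiplication by $\mu_0$. On its kernel choose an equivalent norm in which $\|I-A\|\le1/2$. Let $p_j$ and $s_j$ be the norms of the components of $e_j$ in the range and the kernel. By (4) there is $L>0$ such that, near $u^*$,
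$$\begin{aligned}
p_{j+1}&\ge(1+\alpha_j)p_j-\alpha_jL(p_j+s_j)^2,\\
s_{j+1}&\le(1-\alpha_j/2)s_j+\alpha_jL(p_j+s_j)^2 .
\end{aligned}$$
Choose $\rho$ so small that these inequalities hold and $p_j\le1/(16L)$ whenever $\|e_j\|\le\rho$.

Suppose that $p_j>0$ and $p_j\ge16Ls_j^2$ for some $j$. Then
$$L(p_j+s_j)^2\le2Lp_j^2+2Ls_j^2\le p_j/4 .$$
Consequently $p_{j+1}\ge(1+\frac34\alpha_j)p_j$ and $s_{j+1}\le\max\{s_j,p_j/2\}$. It follows that
$$16Ls_{j+1}^2\le\max\{p_j,4Lp_j^2\}=p_j\le p_{j+1}.$$
By induction, $p_j$ increases from this index on, which contradicts convergence. Hence $p_j\le16Ls_j^2$ for all $j$, and this gives (18). Every sufficiently small nonzero $e_0$ in the range of $P$ violates (18), which proves the last assertion. ∎

Theorems 4.1 and 4.3 together answer our question.

**Corollary 4.4 (Additivity criterion)** *For an analytic system the following are equivalent.*

*(a) The system is additive.*

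*(b) At every regular Nash solution of every payoff, the SLQM is locally convergent for all sufficiently small constant steps.*

*(c) At every regular Nash solution of every quadratic payoff, some rule for choosing steps in $(0,1]$ makes the SLQM locally convergent.*

We next consider schemes that combine several SLQM corrections. Suppose that the linearization of such a scheme at a regular Nash solution is
$$e_{j+1}=\sum_{l=0}^d\pi_l(\alpha A)\,e_{j-l}, \tag{19}$$
with fixed real polynomials $\pi_l$. We call the scheme *consistent* if, for small complex $\omega$, the polynomial
$$Q(\xi,\omega)=\xi^{d+1}-\sum_{l=0}^d\pi_l(\omega)\xi^{d-l}$$
has a root $\xi(\omega)=1-\beta\omega+O(\omega^2)$ with $\beta>0$. This covers momentum with a fixed coefficient $b\in[0,1)$, where $\pi_0=1+b-\omega$ and $\pi_1=-b$. It also covers the extragradient scheme ($\pi_0=1-\omega+\omega^2$) and the optimistic scheme ($\pi_0=1-2\omega$, $\pi_1=\omega$).

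**Corollary 4.5** *For every analytic nonadditive system and every consistent scheme, there is a payoff (7) with a regular Nash solution at which the recursion (19) has spectral radius greater than one for every $\alpha>0$.*

Proof: By consistency some $\pi_l$ is nonconstant. Monic polynomials of fixed degree with all roots in the closed unit disc have bounded coefficients. So there is $R>0$ such that $Q(\cdot,\omega)$ has a root outside this disc whenever $|\omega|\ge R$. By consistency the same holds for $\omega=\tau(-1+i)$ with $0<\tau\le\tau_0$, for some $\tau_0>0$.

Apply Proposition 3.4 with $\mu_0=\tau_0(-1+i)/(2R)$ and $\delta=1/2$. The rest of the spectrum is nonempty, so it contains a point $\mu_1$ with $|\mu_1|\ge1/2$. Take $\mu=\mu_0$ if $\alpha\le2R$, and $\mu=\mu_1$ otherwise. In both cases $Q(\xi,\alpha\mu)=0$ for some $|\xi|>1$. By the spectral mapping theorem $Q(\xi,\alpha A)$ is not invertible, so $\xi$ lies in the spectrum of the companion operator of (19). ∎

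**Remark 4.6 (Analyticity cannot be dropped)** Let $\psi,\varphi\ge0$ be nonzero smooth bumps in $(0,T)$, with the support of $\psi$ lying before that of $\varphi$. The system
$$\dot x_1=\psi(t)(u^B+u^R),\qquad\dot x_2=\varphi(t)x_1^2,\qquad x_0=0,$$
is nonadditive. However, for every payoff,
$$\langle v,Ev\rangle=2\Big(\int_0^T\lambda_2\varphi\,dt\Big)\Big(\int_0^T\psi\,(v^B+v^R)\,dt\Big)^2.$$
Thus $A-I$ is a real operator of rank at most one. The spectrum of $A$ is then real, and it is positive by Lemma 3.1. As in Theorem 4.1, small steps give local convergence at every regular Nash solution.

**Remark 4.7 (Which second-order terms are needed)** Suppose that we add to $G_u$ only the off-diagonal blocks of $E_u$. The subproblem is still a linear-quadratic game, with the Blue and Red state variations as separate state variables. Its operator has the diagonal blocks of $G_u$ and the off-diagonal blocks of $G_u+E_u$. The proofs of Lemma 3.1(a) and Theorem 4.1 therefore apply to this modified method for every system satisfying Assumption 1. Among the terms that the SQQM adds to the SLQM, the Blue-Red terms alone suffice to restore local convergence with small steps.
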